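# Projective DNF Formulae and the Cost of Projective Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $k$, the class of $k$-projective DNF is shown to be properly learnable in polynomial time with an optimal $\Theta(n^{k+1})$ membership and equivalence queries. With equivalence queries alone, deterministic proper learning takes $2^{\Theta(n)}$ queries. For $2\le k\le K\le n/6$, allowing $K$-projective hypotheses still leaves a lower bound of $2^{\Omega(kn/K)}$. For $K\le n/\log n$ this exponent is optimal if only negative counterexamples are counted, or if the learner is told the union of the projections.

## 1 Introduction

In Valiant's *projection learning* [11], a concept is described by a collection of experts, each responsible for a small part of the domain. Every positive instance must belong to some expert, and experts must agree where their parts overlap. When the parts are defined by $k$ literals and the experts are conjunctions, one obtains the *$k$-projective DNF*, or $k$-PDNF.

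Sloan, Szörényi and Turán [10] studied this class in detail. For fixed $k$ they showed that its exclusion dimension is $\Theta(n^k)$, and deduced that $O(n^{2k+1})$ membership and proper equivalence queries suffice to learn it. They asked whether this can also be done in polynomial time. They also gave efficient learning and revision algorithms that need no membership queries, but the hypotheses of these algorithms need not be projective.

This paper examines how far these results can be improved when the learner's own experts are required to agree. The question of [10] has a positive answer. For fixed $k$, a polynomial time proper algorithm uses $O(n^{k+1})$ queries, and no algorithm does better, whatever its hypotheses.

Our main result is that membership queries cannot be removed, even if the learner may use far longer projections than the target. For $2\le k\le K\le n/6$, a deterministic algorithm that learns $k$-PDNF from equivalence queries with $K$-projective hypotheses needs

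$$3^{(k-1)\lfloor n/(6K)\rfloor}$$

queries. Thus learning 2-PDNF with polynomially many such queries requires projections with $\Omega(n/\log n)$ literals. With $n$ literals one can already represent every Boolean function. For $K\le n/\log n$ we match the exponent $kn/K$, up to a constant factor, in two settings: when positive counterexamples are free, and when the union of the projections is known.

A second construction uses only the exclusive-or of two disjunctions, which is 1-projective. For all fixed $1\le k\le K$, it shows that $2^{\Omega(n)}$ equivalence queries are needed even with the help of $o(n^k)$ membership queries. It also shows that the revision bound of [10] cannot be achieved with projective hypotheses of fixed width. A variant proves that, for every fixed $\beta<1$, it is NP-hard to fit a sample of a 1-PDNF by a $2^{(\log n)^\beta}$-PDNF.

The query lower bounds use Angluin's method of approximate fingerprints [2]. The closest later work is that of Hellerstein, Kletenik, Sellie and Servedio [7]. They properly learn polynomial size DNF with $2^{\tilde O(\sqrt n)}$ equivalence queries, and they prove a trade-off between the number of queries and the number of terms in a hypothesis. Our algorithms borrow from theirs, as indicated below. The obstacle in our lower bounds is different. We place no limit on the number of terms, and small DNF hypotheses do learn $k$-PDNF efficiently (Remark 4). The exponential cost comes from the requirement that overlapping experts agree.

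Section 2 fixes the notation, and Section 3 treats learning with membership queries. Section 4 proves the main lower bound and the two matching upper bounds. The constructions based on 1-PDNF are in Sections 5 and 6. Section 7 lists what remains open.

## 2 Preliminaries

We identify a vector in $\{0,1\}^n$ with the set of variables it sets to 1. Symmetric difference is denoted by $\triangle$, and $\log$ is to base 2. The set of true vectors of $f$ is $T(f)$. A *$k$-conjunction* is a term with $k$ literals on distinct variables. Throughout,
$$N=2^k\binom nk$$
is the number of $k$-conjunctions.

A *cube* is the set of true vectors of a term. We allow contradictory terms, so the empty set is a cube and cubes are closed under intersection. A variable is *free* in a cube if it takes both values there. Flipping a free variable keeps a vector in the cube. The smallest cube containing a set $A$ of vectors is its *span* $\langle A\rangle$. Adding a vector from outside a nonempty span increases its dimension, so $A$ has a subset of size at most $n+1$ with the same span.

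A *$k$-PDNF* is a formula
$$\varphi=\rho_1c_1\vee\dots\vee\rho_\ell c_\ell,$$
with $k$-conjunctions $\rho_i$ (the *projections*) and terms $c_i$, such that
$$\rho_i\varphi\equiv\rho_ic_i\quad\text{for all } i. \tag{1}$$
The functions so represented are *$k$-projective*, and they form the class $k\text{-PDNF}_n$.

Call a term $\tau$ *simple for $f$* if $T(f)\cap T(\tau)$ is a cube. Adding literals to a simple term keeps it simple, so Lemma 7(a) of [10] can be stated as follows.

**Proposition 1 ([10])** *A function $f$ is $k$-projective iff each of its true vectors satisfies a term that has at most $k$ literals and is simple for $f$.*

We take this as the definition when $k=0$ or $k$ exceeds the number of variables.

A *$k$-cover* of $f$ is a set $D\supseteq T(f)$ that is a union of cubes $T(\rho)$, where each $\rho$ is simple for $f$ and has at most (equivalently, exactly) $k$ literals. Thus it is the union of the projections of some $k$-PDNF for $f$.

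**Proposition 2**

*(a) Fixing variables of a $k$-projective function leaves it $k$-projective.*

*(b) The conjunction of $t$ functions that are $k$-projective is $tk$-projective.*

*(c) Let $\Sigma$ be a set of variables. For each $d$-element set $I\subseteq\Sigma$, let $f_I$ be a $j$-projective function of the other variables. Put $f(I\cup X)=f_I(X)$, and let $f$ be 0 on vectors that do not have exactly $d$ elements in $\Sigma$. Then $f$ is $(d+j)$-projective.*

**PROOF.** Apply Proposition 1. For (a), restrict a simple term. For (b), take the conjunction of one simple term for each function. For (c), add the $d$ positive literals of $I$ to a simple term for $f_I$. $\Box$

Part (c) is the device used for counting in [10, Proposition 5].

We use the query model of Angluin [1]. A *membership query* returns the value of the target $f$ on a vector. An *equivalence query* with hypothesis $h$ returns "yes" if $h\equiv f$, and otherwise an adversarially chosen $X$ with $h(X)\ne f(X)$. This counterexample is *positive* if $f(X)=1$, and *negative* otherwise. Algorithms are deterministic and stop on receiving "yes". Query bounds refer to the worst case. An algorithm is *proper* if all its hypotheses belong to the target class.

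## 3 Learning with membership queries

The algorithm in Figure 1 keeps a set $R$ of candidate projections, and a cube $C_\rho\subseteq T(\rho)$ for each of them. Its updates are the ones applied to candidate "seeds" in [7]. The additional idea is to settle every disagreement between two candidates by a membership query before proposing a hypothesis.

> Let $R$ be the set of all $k$-conjunctions, and let $C_\rho=\emptyset$ for all $\rho$. Repeat:
>
> 1. If there are $\rho,\sigma\in R$ and $X\in (C_\rho\cap T(\sigma))\setminus C_\sigma$, ask a membership query on $X$.
> 2. Otherwise ask an equivalence query with $T(h)=\bigcup_{\rho\in R}C_\rho$. Stop on "yes", or else let $X$ be the counterexample.
> 3. If $f(X)=1$, replace $C_\sigma$ by $\langle C_\sigma\cup\{X\}\rangle$ for every $\sigma\in R$ satisfied by $X$.
> 4. If $f(X)=0$, delete from $R$ every $\rho$ with $X\in C_\rho$.

Fig. 1. Proper learning of $k$-PDNF.

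**Theorem 3** *For $1\le k\le n$, the algorithm in Figure 1 properly learns $k\text{-PDNF}_n$ with at most $(n-k+2)N+1$ queries, in time polynomial in $n$ and $N$.*

**PROOF.** When an equivalence query is asked, $T(h)\cap T(\sigma)=C_\sigma$ for every $\sigma\in R$. This is condition (1), so the hypothesis is a $k$-PDNF.

If $\rho$ is simple for $f$, then $C_\rho$ is always spanned by vectors of the cube $T(f)\cap T(\rho)$. Hence $C_\rho\subseteq T(f)$, and $\rho$ is never deleted.

Every query except the last enlarges a cube or deletes a candidate. For membership queries and negative counterexamples this follows from the choice of $X$. A positive counterexample satisfies some simple $k$-conjunction $\sigma$. This $\sigma$ is still in $R$, and $X\notin C_\sigma$ because $h(X)=0$, so $C_\sigma$ grows.

Each of the $N$ candidates has its cube enlarged at most $n-k+1$ times and is deleted at most once. With cubes stored as terms, the test in step 1 takes $O(n)$ time per pair. $\Box$

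**Remark 4** If step 1 is omitted, the same query bound holds with equivalence queries only. The hypotheses are then DNF with at most $N$ terms, but they may violate (1).

For fixed $k$, Theorem 3 is optimal up to a constant factor. This is an instance of the Vapnik–Chervonenkis dimension bound of Maass and Turán [8], but a direct proof is short.

**Proposition 5** *Learning $k\text{-PDNF}_n$ takes at least $\lfloor n/2\rfloor\binom{\lceil n/2\rceil}{k}$ membership and equivalence queries, even with arbitrary hypotheses.*

**PROOF.** Use Proposition 2(c) with $|\Sigma|=\lceil n/2\rceil$, $d=k$ and $j=0$. Let $f_I(X)=1$ iff $X\subseteq A_I$, where $A_I$ is any set of variables outside $\Sigma$. The statements "$x\in A_I$" are $\lfloor n/2\rfloor\binom{\lceil n/2\rceil}{k}$ independent bits.

While some bit is undecided, an adversary can answer each query by deciding at most one bit. If the answer to a membership query on $I\cup X$ is not yet determined, it declares $x\notin A_I$ for an undecided $x\in X$ and answers 0. On an equivalence query, it decides some bit so that the corresponding vector $I\cup\{x\}$ is a counterexample. $\Box$

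## 4 Learning without membership queries

### 4.1 The lower bound

We use the following one-sided form of approximate fingerprints [2].

**Definition 6** *A nonempty family $\mathcal F$ of functions is a $(K,\varepsilon)$-trap if the following holds. Whenever a $K$-projective function $h$ is true on all common true vectors of $\mathcal F$, it is also true on a vector that is true for at most $\varepsilon|\mathcal F|$ members of $\mathcal F$.*

By Proposition 2(a), a trap remains a trap when irrelevant variables are added.

**Lemma 7** *An algorithm that learns a $(K,\varepsilon)$-trap from equivalence queries with $K$-projective hypotheses receives at least $1/\varepsilon-1$ negative counterexamples in the worst case.*

**PROOF.** Put $r=\lceil1/\varepsilon\rceil-1$. Until it has given $r$ negative counterexamples, the adversary answers as follows. If the hypothesis misses a common true vector, that vector is returned as a positive counterexample. Otherwise the vector from Definition 6 is returned as a negative one.

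These answers exclude at most $r\varepsilon|\mathcal F|<|\mathcal F|$ members, so they are all valid for some target. The algorithm must stop on that target, and hence it receives all $r$ negative counterexamples. $\Box$

All our constructions rest on the next lemma. If the cubes of two experts meet, then each inherits the free variables of the other, except for the variables of its own projection. In a suitable configuration, one expert is forced to inherit from almost all the others.

**Lemma 8** *Let $h$ be $K$-projective. Let $A_1,\dots,A_s$ be pairwise disjoint sets of variables with $h(A_i\cup A_j)=1$ for all $i,j$, including $i=j$. Then there are*

- *sets of variables $V_1,\dots,V_s$, each of size at most $K$,*
- *a set $G\subseteq[s]$ omitting at most $2K$ indices, and an index $o\in G$,*
- *a set of variables $F$,*

*with the following properties.*

*(a) $h(A_o\cup Z)=1$ for every $Z\subseteq F$.*

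*(b) If $i\in G$, $h(A_i\triangle E)=1$ and $E\cap V_i=\emptyset$, then $E\setminus V_o\subseteq F$.*

**PROOF.** For each $i$, choose a simple term $\tau_i$ with at most $K$ literals that is satisfied by $A_i$. Let $V_i$ be its set of variables, and let $Q_i$ be the cube $T(h)\cap T(\tau_i)$.

Draw an arc from $i$ to $j\ne i$ if $V_i$ meets $A_j$. As the $A_j$ are disjoint, all outdegrees are at most $K$. Hence some index $o$ has indegree at most $K$. Let $G$ consist of $o$ and all indices not joined to $o$ in either direction. Let $F$ be the set of free variables of $Q_o$. Since $A_o\in Q_o$, property (a) holds.

For (b), both $A_i$ and $A_i\triangle E$ lie in $Q_i$, so every variable of $E$ is free in $Q_i$. The true vector $X=A_i\cup A_o$ agrees with $A_i$ on $V_i$ and with $A_o$ on $V_o$. Therefore $X\in Q_i\cap Q_o$.

Let $x\in E\setminus V_o$. Then $X\triangle\{x\}$ lies in $Q_i$, so it is true for $h$. It still satisfies $\tau_o$, so it lies in $Q_o$. Thus $x\in F$. $\Box$

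**Theorem 9** *Let $2\le k\le K\le n/6$. Every algorithm that learns $k\text{-PDNF}_n$ from equivalence queries with $K$-projective hypotheses receives at least*
$$3^{(k-1)\lfloor n/(6K)\rfloor}-1$$
*negative counterexamples in the worst case. This holds already for a family of targets with a common $k$-cover.*

**PROOF.** Put $m=\lfloor n/(6K)\rfloor$ and $L=\lceil 3K/(k-1)\rceil$. For each $v\in[m]$ take a block $Y_v$ of $2K+1$ variables, and blocks $U_{v,1},\dots,U_{v,k-1}$ of $L$ variables each. All blocks are disjoint. This is possible because
$$2K+1+(k-1)L\le 5K+k\le 6K.$$
We may disregard any remaining variables. Write $Y=\bigcup_vY_v$, $U_v=\bigcup_aU_{v,a}$ and $U=\bigcup_vU_v$.

Let $S\subseteq U$ contain exactly one variable from each $U_{v,a}$, and put $S_v=S\cap U_v$. Define $f_S(X)=1$ iff

(i) $X\cap Y\neq\emptyset$ and $X\cap S=\emptyset$, or

(ii) $X=\{y,u\}$, where $y\in Y_v$ and $u\in S_v$ for some $v$.

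First we check that $f_S$ is $k$-projective. Fix $y\in Y_v$. No vector of type (ii) satisfies the $k$-conjunction $y\wedge\bigwedge_{u\in S_v}\bar u$. The true vectors satisfying it therefore form the cube of $y\wedge\bigwedge_{u\in S}\bar u$. For $u\in S_v$, the only true vector satisfying $y\wedge u$ is $\{y,u\}$. So all these terms are simple, and together they cover exactly the vectors containing $y$. Hence $f_S$ is $k$-projective, and $\{X:X\cap Y\neq\emptyset\}$ is a $k$-cover of every $f_S$.

By Lemma 7, it remains to show that the functions $f_S$ form a $(K,3^{-(k-1)m})$-trap. Their common true vectors include
$$\{y\},\ \{y,y'\}\quad(y,y'\in Y)\qquad\text{and}\qquad\{y,u\}\quad(y\in Y_v,\ u\in U_v).$$
Let $h$ be $K$-projective and true on these vectors. Apply Lemma 8 to the singletons $\{y\}$, indexed by $y\in Y$.

Since $|Y_v|>2K$, we can choose $y_v\in Y_v\cap G$ for every $v$. In the block containing $o$, choose $o$ itself. Put
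$$W=\bigcup_{v}V_{y_v},$$
so that $V_o\subseteq W$ and $|W|\le mK$.

For $u\in U_v\setminus W$, part (b) of the lemma, with $i=y_v$ and $E=\{u\}$, gives $u\in F$. By part (a), $h$ is true on
$$Z=\{o\}\cup(U\setminus W).$$
As $|U\setminus W|\ge 3Km-Km\ge2$, the vector $Z$ is never of type (ii). Thus $f_S(Z)=1$ iff $S\subseteq W$. By the inequality of arithmetic and geometric means, the fraction of such $S$ is
$$\prod_{v,a}\frac{|W\cap U_{v,a}|}{L}\le\left(\frac{mK}{m(k-1)L}\right)^{(k-1)m}\le3^{-(k-1)m}.\qquad\Box$$

### 4.2 Matching upper bounds

Following [3], the trade-off algorithm of [7] proposes the majority of a few random functions consistent with the answers so far. We use their conjunction instead, which is projective by Proposition 2(b). No bound on the running time is claimed here.

**Theorem 10** *Let $1\le k\le K\le n$, $t=\lfloor K/k\rfloor$ and $H=nN\ln3$. Using only equivalence queries with $K$-projective hypotheses, $k\text{-PDNF}_n$ can be learned*

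*(a) with at most $2^{n/t}H$ negative counterexamples;*

*(b) with at most $1+2\left(2^{n/t}+(n+1)N\right)H$ queries in total, if the learner is given a $k$-cover $D$ of the target.*

**PROOF.** By [10, Proposition 5], $|k\text{-PDNF}_n|\le3^{nN}=e^H$. Hence at most $H/\eta$ counterexamples can each eliminate at least an $\eta$ fraction of the remaining targets.

Put $\varepsilon=2^{-n/t}$, and let $\mathcal G\subseteq k\text{-PDNF}_n$ be nonempty. Call a vector *rare* if it is true for fewer than $\varepsilon|\mathcal G|$ members. For the conjunction of $t$ independent uniformly random members, the expected number of rare true vectors is less than $2^n\varepsilon^t=1$. So some such conjunction $h_{\mathcal G}$ has no rare true vector. It is $K$-projective.

For (a), propose $h_{\mathcal V}$, where $\mathcal V$ is the set of remaining targets. A negative counterexample eliminates at least an $\varepsilon$ fraction of $\mathcal V$. A positive one eliminates at least one of the $t$ conjuncts, so the algorithm terminates.

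For (b), let $\mathcal V$ be the set of remaining targets that have $D$ as a $k$-cover. Put $\delta=1/(2(n+1)N)$. Let $P$ be the set of vectors that are false for fewer than $\delta|\mathcal V|$ members, and note that $P\subseteq D$.

For each $k$-conjunction $\rho$, choose at most $n+1$ vectors of $P\cap T(\rho)$ with the same span as $P\cap T(\rho)$. Let $\mathcal G$ consist of the members of $\mathcal V$ that are true on all chosen vectors. By the union bound, $|\mathcal G|\ge|\mathcal V|/2$.

Every $g\in\mathcal G$ is true on all of $P$. Indeed, a vector $X\in P$ lies in $D$, so it satisfies a $k$-conjunction $\rho$ that is simple for $g$. The cube $T(g)\cap T(\rho)$ contains the vectors chosen for $\rho$, and hence it contains $X$.

Now propose $h_{\mathcal G}$. A positive counterexample lies outside $P$, so it eliminates at least a $\delta$ fraction of $\mathcal V$. A negative one eliminates at least an $\varepsilon/2$ fraction. $\Box$

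**Corollary 11** *Let $n\ge64$ and $2\le k\le K\le n/\log n$. For learning $k\text{-PDNF}_n$ from equivalence queries with $K$-projective hypotheses, both of the following are $2^{\Theta(kn/K)}$, with absolute constants:*

*(a) the optimal worst-case number of negative counterexamples;*

*(b) the optimal worst-case number of queries when a $k$-cover is given.*

**PROOF.** Here $K\le n/6$, so $(k-1)\lfloor n/(6K)\rfloor\ge kn/(24K)$. For the upper bounds, $n/t\le2kn/K$ and $\log(nN)=O(k\log n)=O(kn/K)$. $\Box$

## 5 Lower bounds from 1-PDNF

For disjoint sets $A,B$ of variables, let
$$g_{A,B}=\Big(\bigvee_{x\in A}x\Big)\oplus\Big(\bigvee_{x\in B}x\Big).$$
This function is 1-projective. Setting a variable of $A$ to 1 leaves the term $\bigwedge_{x\in B}\bar x$, and symmetrically for $B$.

**Lemma 12** *Let $K\ge1$, $m>2K$, $L>K$ and $2mL\le n$. Then $1\text{-PDNF}_n$ contains a $\left(K,(K/L)^{m-2K}\right)$-trap consisting of functions $g_{A,B}$ with $|A|=|B|=m$.*

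**PROOF.** Take variables $y_{v,j}$ and $u_{v,j}$ for $v\in[m]$ and $j\in[L]$. For $J:[m]\to[L]$ let $g_J=g_{A,B}$, where
$$A=\{y_{v,J(v)}:v\in[m]\},\qquad B=\{u_{v,J(v)}:v\in[m]\}.$$

Put $Y_v=\{y_{v,j}:j\in[L]\}$ and $E_{v,j}=\{y_{v,j},u_{v,j}\}$. Each vector $Y_v\cup Y_w$ meets $A$ but not $B$. The vector $Y_v\triangle E_{v,j}$ meets only $B$ if $j=J(v)$, and only $A$ otherwise. So all these vectors are true for every $g_J$.

Let $h$ be $K$-projective and true on them, and apply Lemma 8 to $Y_1,\dots,Y_m$. Choose $M\subseteq G$ with $o\in M$ and $|M|=m-2K$. Call a pair $(v,j)\in M\times[L]$ *touched* if $E_{v,j}$ meets $\bigcup_{w\in M}V_w$. At most $K|M|$ pairs are touched.

For every untouched pair, part (b) of the lemma gives $u_{v,j}\in F$. So $h$ is true on
$$Z=Y_o\cup\{u_{v,j}:(v,j)\in M\times[L]\text{ is untouched}\}.$$
This vector always meets $A$. Hence $g_J(Z)=1$ iff $(v,J(v))$ is touched for every $v\in M$. By the inequality of means, this holds for at most a $(K/L)^{|M|}$ fraction of the maps $J$. $\Box$

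With $K=1$ and $L=3$, it follows that proper learning of $1\text{-PDNF}_n$ from equivalence queries takes at least $3^{\lfloor n/6\rfloor-2}$ queries. Using many independent copies of the trap, we obtain a bound that survives a large number of membership queries.

**Theorem 13** *Let $1\le k\le K$, and suppose that $m=\lfloor n/(12K)\rfloor>2K$. Put $b=\binom{\lceil n/2\rceil}{k-1}$. An algorithm that learns $k\text{-PDNF}_n$ with $K$-projective hypotheses and at most $q$ membership queries asks at least*
$$2^{-q/b}\,3^{m-2K}$$
*equivalence queries in the worst case.*

**PROOF.** Lemma 12 with $L=3K$ gives a $(K,\varepsilon)$-trap $\mathcal F$ of 1-projective functions on $\lfloor n/2\rfloor$ variables, where $\varepsilon=3^{-(m-2K)}$. Let $\Sigma$ be the set of the other variables. By Proposition 2(c), choosing any $f_I\in\mathcal F$ for each of the $b$ sets $I\subseteq\Sigma$ of size $k-1$ gives a $k$-projective target.

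For each $I$, the adversary keeps the set $\mathcal F_I$ of functions that are still possible for $f_I$. It answers a membership query on $I\cup X$ by the majority value of $\mathcal F_I$ on $X$. This keeps at least half of $\mathcal F_I$ and never empties it. Membership queries on vectors of no such form are answered 0.

On an equivalence query, the adversary picks a set $I$ that has so far received at most $q/b$ membership queries. It restricts the hypothesis by fixing $\Sigma$ according to $I$. The restriction is $K$-projective, so a counterexample can be chosen in this subcube as in Lemma 7. This removes at most $\varepsilon|\mathcal F|$ members from $\mathcal F_I$ and leaves the other sets unchanged.

If this was the $r$-th equivalence query, then afterwards
$$|\mathcal F_I|\ge(2^{-q/b}-r\varepsilon)\,|\mathcal F|.$$
Thus the $r$-th equivalence query receives a valid counterexample whenever $r<2^{-q/b}/\varepsilon$. $\Box$

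For fixed $k\le K$ we have $b(m-2K)=\Theta(n^k)$. With at most this many membership queries, at least $(3/2)^{m-2K}=2^{\Omega(n)}$ equivalence queries are needed. On the other hand, always proposing a consistent $k$-PDNF takes at most $2^n+1$ equivalence queries. So the complexity in this range is $2^{\Theta(n)}$.

**Remark 14** The revision algorithm of [10, Theorem 22] makes $O(ek\log n)$ mistakes at revision distance $e$. Adding a term $\rho c$ contributes $|c|+1$ to this distance, so the targets of Lemma 12 have 1-PDNF formulae at distance $2m(m+1)$ from the empty formula.

Fix $K$ and $m>2K$, and take $L=\lfloor n/(2m)\rfloor$. The adversary of Lemma 7 forces $\Omega(n^{m-2K})$ mistakes on any revision algorithm whose prediction rule in every round is $K$-projective. In particular, revising 1-PDNF with proper prediction rules costs $\Omega(n)$ mistakes already at distance 24.

## 6 Fitting a sample

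Lemma 8 also gives a computational lower bound. A *constraint system* has variables ranging over an alphabet $[L]$, and constraints given by lists of their satisfying assignments. We use the following theorem of Dinur, Fischer, Kindler, Raz and Safra [4], in the form stated in [5, Theorem 1.5].

> For every fixed $0<\gamma<1$ there are a constant $d$ and a polynomial time reduction from SAT to constraint systems with at most $d$ variables per constraint, with the following properties. Satisfiable formulae give satisfiable systems. For an unsatisfiable formula of size $s$, no assignment satisfies more than a $2^{-(\log s)^\gamma}$ fraction of the constraints.

**Lemma 15** *Let $\Psi$ be a system with at most $d$ variables per constraint, and let $K\ge1$. In time polynomial in $|\Psi|$ and $K$ one can construct a labelled sample such that*

*(a) if $\Psi$ is satisfiable, then some $g_{A,B}$ is consistent with the sample;*

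*(b) if a $K$-projective function is consistent with the sample, then some assignment satisfies at least a $K^{-d}$ fraction of the constraints of $\Psi$.*

**PROOF.** We may assume that every variable occurs in a constraint. Take $3K+1$ disjoint copies of $\Psi$, and let $v,w$ range over all their variables and $c$ over all their constraints. Introduce Boolean variables $y_{v,j}$ for $j\in[L]$, and $u_{c,a}$ for every satisfying assignment $a$ of $c$. Put
$$Y_v=\{y_{v,j}:j\in[L]\},\qquad U_c=\{u_{c,a}:a\text{ satisfies }c\},$$
$$E_{v,j}=\{y_{v,j}\}\cup\{u_{c,a}:v\text{ occurs in }c,\ a(v)=j\}.$$
The positive examples are all vectors $Y_v\cup Y_w$ (including $v=w$) and all vectors $Y_v\triangle E_{v,j}$. The negative examples are all vectors $Y_v\cup U_c$.

For (a), let $J$ satisfy all the copies. Let $A$ consist of the variables $y_{v,J(v)}$, and $B$ of the variables $u_{c,a}$ in which $a$ is the restriction of $J$ to $c$. Then $Y_v\cup Y_w$ meets only $A$. The vector $Y_v\triangle E_{v,j}$ meets only $B$ if $j=J(v)$, and only $A$ otherwise. Every negative example meets both sets.

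For (b), apply Lemma 8 to the sets $Y_v$. At most $2K$ copies contain an index outside $G$, and at most $K$ copies have a Boolean variable in $V_o$. Fix a copy of neither kind. For each $v$ in this copy, let
$$\Lambda(v)=\{j:E_{v,j}\cap V_v\neq\emptyset\}.$$
For fixed $v$ the sets $E_{v,j}$ are disjoint, so $|\Lambda(v)|\le K$. By Lemma 8(b), $E_{v,j}\subseteq F$ whenever $j\notin\Lambda(v)$.

Let $c$ be a constraint of this copy. Since $Y_o\cup U_c$ is a negative example, Lemma 8(a) shows that some $u_{c,a}$ is not in $F$. Hence $a(v)\in\Lambda(v)$ for every variable $v$ of $c$.

We finish with the usual passage from lists to assignments (see, e.g., [6]). Choose the value of each $v$ independently and uniformly from $\Lambda(v)$. Every constraint of the copy is then satisfied with probability at least $K^{-d}$. $\Box$

**Theorem 16** *For every fixed $0<\beta<1$, it is NP-hard to distinguish samples over $n$ variables that are consistent with a 1-PDNF from samples that are consistent with no $\lfloor2^{(\log n)^\beta}\rfloor$-PDNF.*

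**PROOF.** Choose $\beta<\beta'<\gamma<1$. Given a formula of size $s$, apply the reduction of [4], followed by Lemma 15 with $K=\lfloor2^{(\log s)^{\beta'}}\rfloor$. As $K\le s$, this takes polynomial time, and $n\le s^{O(1)}$. For large $s$ we therefore have $2^{(\log n)^\beta}\le K$ and $K^{-d}>2^{-(\log s)^\gamma}$. Parts (a) and (b) of the lemma give the two cases. $\Box$

Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm PAC learns 1-PDNF from random examples with such formulae as hypotheses. As in Pitt and Valiant [9], one runs the learner on the uniform distribution over the sample, with error less than the reciprocal of the sample size, and checks its output.

## 7 Concluding Remarks

For fixed $k$, proper learning of $k$-PDNF takes $\Theta(n^{k+1})$ queries when membership queries are available, and $2^{\Theta(n)}$ when they are not. Three quantitative questions remain.

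For growing $K$, we have not shown that $2^{O(kn/K)}$ equivalence queries suffice in total when no cover is given. By Theorem 10, a larger exponent in the range of Corollary 11 would have to come from positive counterexamples and from uncertainty about the union of the projections.

For $k=1$, Lemma 12 gives the bound $2^{\Omega(n/K)}$ only while $K$ is at most a small constant times $\sqrt n$. We do not know whether projections of roughly that length allow 1-PDNF to be learned with polynomially many equivalence queries.

Finally, for fixed $k$, the number of membership queries needed to make proper learning polynomial lies between $\Omega(n^k)$ and $O(n^{k+1})$. It would be interesting to know whether it has the order of the exclusion dimension.
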